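\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calM}{\mathcal{M}}

\title{A Short Proof of the Incentive Ratio Lower Bound\\ for Approximately EF1 Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic mechanisms without payments that allocate all of a set of indivisible goods.
Tao and Yang proved that, for additive valuations and any $\epsilon>0$, a $(\frac12+\epsilon)$-EF1 mechanism cannot have an incentive ratio below $1.5$.
We give a simpler, self-contained proof, made of three lemmas of a few lines each.
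Up to renaming the goods, it uses only the valuations $(2,1,0,0,0)$ and $(1,1,1,1,0)$.
It needs two agents and five goods instead of seven, and five is the least possible number for two agents.
The same lemmas yield the lower bounds of Tao and Yang for cancelable and for subadditive cancelable valuations.
With two agents and at least seven goods, the argument also gives a lower bound of $4/3$ for $\frac12$-EF1 mechanisms with additive, and hence with submodular, valuations.
\end{abstract}

\section{Introduction}

When goods are indivisible, envy cannot always be avoided, and the usual requirement is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}.
This requirement is easy to meet when valuations are known, but not when they are reported by strategic agents.
Amanatidis, Birmpas, Christodoulou and Markakis \cite{ABCM17} characterized the deterministic truthful mechanisms that allocate all goods to two additive agents, and deduced that none of them is EF1 once there are five goods.

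The \emph{incentive ratio} measures how much truthfulness has to be given up: it is the largest factor by which an agent can raise his utility through a false report.
Round-Robin is EF1 and has incentive ratio $2$ for additive valuations \cite{XL20}.
The main theorem of Tao and Yang \cite[Theorem 3.1]{TY23} says that no ratio below $1.5$ is possible, even if EF1 is relaxed to $(\frac12+\epsilon)$-EF1.
Their lower bounds for cancelable and subadditive cancelable valuations rest on this theorem and on its proof, respectively.
The purpose of this paper is to prove it more simply.

\subsection{Our Contributions}

Throughout, mechanisms are deterministic, use no payments, and allocate every good.
Table~\ref{tab:results} lists the lower bounds that we prove.
All of them already hold with two agents.

\begin{itemize}
\item We prove the bound of $1.5$ for $(\frac12+\epsilon)$-EF1 mechanisms for every number $m\ge5$ of goods, using additive valuations with values in $\{0,1,2\}$ (Theorem~\ref{thm:main}).
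Since a truthful EF1 mechanism exists for two agents and four goods, the range of $m$ cannot be extended.

\item We obtain the bounds of \cite{TY23} for cancelable and subadditive cancelable valuations by rescaling utilities, without examining any further profile (Theorems~\ref{thm:cancel} and~\ref{thm:subadd}).

\item For every integer $k\ge2$ and $m\ge2k+1$, the same argument gives a bound of $1+\frac1k$ for $(\frac1k+\epsilon)$-EF1 mechanisms with additive valuations (Theorem~\ref{thm:general}).
For $\frac12$-EF1 mechanisms with submodular valuations, where \cite{TY23} records only that the ratio exceeds $1$, this gives $4/3$ when $m\ge7$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
Valuations & Fairness & Lower bound & Goods & In \cite{TY23}\\ \midrule
Additive & $(\frac12+\epsilon)$-EF1 & $1.5$ & $m\ge5$ & same bound, $7$ goods\\
Cancelable & $\epsilon$-EF1 & $\infty$ & $m\ge5$ & same bound, $7$ goods\\
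Subadditive cancelable & $(\varphi-1)$-EF1 & $\varphi$ & $m\ge5$ & same bound, $7$ goods\\
Submodular & $\frac12$-EF1 & $4/3$ & $m\ge7$ & larger than $1$\\ \bottomrule
\end{tabular}
\caption{Incentive ratio lower bounds for two agents. Here $\epsilon>0$ is arbitrary and $\varphi=(1+\sqrt5)/2$.}
\label{tab:results}
\end{table}

The proof can be summarized as follows.
Every good is controlled by an agent, who can secure it by asking for it.
If the other agent contests that good, the controlling agent cannot keep it together with any other good that he controls (Lemma~\ref{lem:contest}).
Out of five goods, some agent controls three.
An opponent who values these three and a fourth good equally can then be held to two of them when truthful, yet collects three by contesting one.

Lemma~\ref{lem:contest} is the source of the simplification.
The proof in \cite{TY23} determines the exact allocation of four goods after agent $2$ changes his report.
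For this it plays two opposite deviations against each other, gives agent $2$ values on two different scales, and requires that one agent control all four goods.
Lemma~\ref{lem:contest} applies to whichever second controlled good agent $1$ might keep, so none of this is needed.
Two kinds of valuations replace four, the scale parameter disappears, and the separate ratio estimates reduce to one remark about integers.

\subsection{Related Work}

The closest work is \cite{TY23}, which contains the only earlier proof of the bound of $1.5$ that we know.
We take several ideas from it: applying the pigeonhole principle to controlled goods, starting from a uniform valuation on four goods, letting agent $1$ concentrate his report on a pair that he can obtain, and reversing his preference within a pair.
The rescalings in Sections~\ref{sec:cancel} and~\ref{sec:subadd} are also adapted from it.

The notion of control is due to \cite{ABCM17} and was extended to incentive ratios in \cite{TY23}.
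Lemma~\ref{lem:control} is a weak form of their control lemmas, and we prove it from scratch.
Lemma~\ref{lem:contest} is related to the ``no control of pairs'' condition of \cite{ABCM17}.
That condition says that a pair cannot be secured against all reports, whereas the lemma names a single report that blocks several pairs at once.
The truthful mechanism in Theorem~\ref{thm:general} is one of the picking mechanisms of \cite{ABCM17}.

Other approaches to the conflict between truthfulness and fairness include restricting to dichotomous valuations \cite{BEF21}, allowing randomization \cite{BT24}, and studying the fairness of best responses \cite{ABR26}.
Our proofs do not rely on any earlier result.

\section{Preliminaries}

There are two agents and a set $G$ of $m$ goods.
A \emph{valuation} is a monotone function $v:2^G\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$.
We abbreviate $S\cup\{g\}$ and $S\setminus\{g\}$ to $S+g$ and $S-g$.
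A valuation $v$ is
\begin{itemize}
\item \emph{additive} if $v(S)=\sum_{g\in S}v(\{g\})$ for all $S$;
\item \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$;
\item \emph{submodular} if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$;
\item \emph{cancelable} if $v(S+g)>v(T+g)$ implies $v(S)>v(T)$ whenever $g\notin S\cup T$.
\end{itemize}
A \emph{mechanism} $\calM$ for a class of valuations maps each \emph{profile} $(v_1,v_2)$ of reports from the class to an \emph{allocation}, that is, a partition $(A_1,A_2)$ of $G$.
The \emph{utility} of agent $i$ is his true value for $A_i$.

\begin{definition}[$\beta$-EF1]
A mechanism is \emph{$\beta$-EF1} if, at every profile and for all $i\ne j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge\beta\cdot v_i(A_j-g)$.
EF1 means $1$-EF1.
\end{definition}

\begin{definition}[Incentive Ratio]
The \emph{incentive ratio} of a mechanism is the least $\alpha\ge1$ such that, whatever the other agent reports, no agent can obtain more than $\alpha$ times his truthful utility by misreporting.
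It is infinite if there is no such $\alpha$.
The mechanism is \emph{truthful} if the ratio is $1$.
\end{definition}

In \cite{TY23} the ratio is a supremum over all numbers of agents and goods.
A lower bound for two agents and one fixed $m$ is therefore a lower bound in that sense too, even if $\epsilon$ depends on these numbers.

\section{Additive Valuations}

This section proves the main theorem and then adapts it to other fairness factors.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$.
For two agents with additive valuations and $m\ge5$ goods, no $(\frac12+\epsilon)$-EF1 mechanism has an incentive ratio below $1.5$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

For distinct goods $a$ and $b$, let $v_{ab}$ be the additive valuation with value $2$ for $a$, value $1$ for $b$, and value $0$ for every other good.
For a set $H$ of four goods, let $u_H(S)=|S\cap H|$.
Call these valuations \emph{basic}.
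In this subsection, all true and reported valuations are basic.

A $(\frac12+\epsilon)$-EF1 mechanism with an incentive ratio below $1.5$ would have two properties.
\begin{itemize}
\item[(F)] An agent who reports $v_{ab}$ receives at least one of $a$ and $b$. An agent who reports $u_H$ receives at least two goods of $H$.
\item[(I)] An agent whose truthful utility is at most $2$ cannot gain by misreporting.
\end{itemize}
Indeed, if (F) fails for agent $i$ with report $v$, then the other bundle $A_j$ is nonempty and
\begin{equation}\label{eq:unfair}
v(A_i)\le r \qquad\text{and}\qquad v(A_j-g)\ge r+1\ \text{ for all } g\in A_j,
\end{equation}
where $r=0$ for $v_{ab}$ and $r=1$ for $u_H$.
This violates $(\frac12+\epsilon)$-EF1.
Property (I) holds because utilities are integers, so any gain from $0$, $1$ or $2$ is by a factor of at least $1.5$.
It remains to show that (F) and (I) are incompatible.

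Say that an agent \emph{controls} a good $a$ if he receives $a$ whenever he reports a valuation of the form $v_{ab}$, regardless of the other report.

\begin{lemma}\label{lem:control}
Under \textup{(I)}, every good $a$ is controlled by some agent.
\end{lemma}

\begin{proof}
At $(v_{ab},v_{ab})$, the agent who misses $a$ has utility at most $1$, so by (I) no report wins him $a$.
Hence his opponent secures $a$ by reporting $v_{ab}$.
This opponent is the same agent for every $b$: if agent $1$ secured $a$ with $v_{ab}$ and agent $2$ with $v_{ac}$, both would receive $a$ at $(v_{ab},v_{ac})$.
\end{proof}

\begin{lemma}\label{lem:contest}
Assume \textup{(F)} and \textup{(I)}, and let agent $1$ control two distinct goods $a$ and $c$.
If agent $2$ reports $v_{ad}$, for any $d\neq a$, then no report gives agent $1$ both $a$ and $c$.
\end{lemma}

\begin{proof}
Suppose that some report does.
Then by (I) agent $1$ also receives both goods at $(v_{ca},v_{ad})$, where agent $2$ has utility at most $1$.
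Let agent $2$ report $v_{ca}$ instead.
Agent $1$ controls $c$ and so keeps it, and (F) gives $a$ to agent $2$.
The utility of agent $2$ is now at least $2$, contradicting (I).
\end{proof}

\begin{lemma}\label{lem:core}
For $m\ge5$, no mechanism for basic valuations satisfies both \textup{(F)} and \textup{(I)}.
\end{lemma}

\begin{proof}
Suppose that one does.
By Lemma~\ref{lem:control} some agent, say agent $1$, controls three goods.
Let $H$ consist of these three and any fourth good $d$.
By (F), agent $1$ receives two goods $a,b\in H$ at $(u_H,u_H)$, and we name them so that $a\ne d$.
By (I) he also receives both at $(v_{ab},u_H)$, where agent $2$ has utility at most $2$.

Let agent $2$ report $v_{ad}$ instead.
Agent $1$ controls $a$ and so keeps it.
Hence agent $2$ receives $d$ by (F), and both goods of $H\setminus\{a,d\}$ by Lemma~\ref{lem:contest}.
His utility is now $3$, contradicting (I).
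\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Other Fairness Factors and the Number of Goods}

Enlarging $H$ handles weaker fairness guarantees.
The second part of the next theorem, with $k=2$, shows that Theorem~\ref{thm:main} needs five goods.

\begin{theorem}\label{thm:general}
Consider two agents with additive valuations, an integer $k\ge2$, and $\epsilon>0$.
\begin{enumerate}
\item If $m\ge2k+1$, no $(\frac1k+\epsilon)$-EF1 mechanism has an incentive ratio below $1+\frac1k$.
\item If $2\le m\le2k$, there is a truthful $\frac1{k-1}$-EF1 mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, suppose that such a mechanism exists, and define basic valuations using sets $H$ of size $k+2$.
Property (F) still holds, since a failure for $u_H$ sets a value of at most $1$ against a value of at least $k$.
Property (I) now holds for all truthful utilities up to $k$.
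Lemmas~\ref{lem:control} and~\ref{lem:contest} and their proofs are unchanged.
Some agent, say agent $1$, controls $k+1$ goods.
Let $H$ consist of these and one more good $d$, and choose $a,b$ as in the proof of Lemma~\ref{lem:core}.
As in that proof, agent $2$ receives at most $k$ goods of $H$ at $(v_{ab},u_H)$, but all $k+1$ goods of $H-a$ at $(v_{ab},v_{ad})$.
This contradicts (I).

For the second part, split $G$ into fixed nonempty sets $G_1,G_2$ of size at most $k$.
Each agent $i$ takes a good $g_i$ of highest reported value from $G_i$, with ties broken in a fixed order, and the rest of $G_i$ goes to the other agent $j$.
The report of agent $i$ affects only the choice of $g_i$, so the mechanism is truthful.
The set $A_j-g_j=G_i-g_i$ has at most $k-1$ goods, and agent $i$ values none of them above $g_i$.
Thus $v_i(A_j-g_j)\le(k-1)\,v_i(A_i)$.
\end{proof}

Additive valuations are submodular, so the first part with $k=3$ and $\epsilon=\frac16$ gives the following.

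\begin{corollary}
For two agents with additive or submodular valuations and $m\ge7$ goods, no $\frac12$-EF1 mechanism has an incentive ratio below $4/3$.
\end{corollary}

\section{Cancelable Valuations}\label{sec:cancel}

Lemma~\ref{lem:core} applies to other classes of valuations through rescaling.
Suppose that each basic valuation $v$ is assigned a valuation $\hat v$ in the domain of a mechanism $\calM$.
Then $(v_1,v_2)\mapsto\calM(\hat v_1,\hat v_2)$ is a mechanism for basic valuations, which we call the \emph{induced mechanism}.
For $m\ge5$, it must violate (F) or (I).
We first use this to recover \cite[Theorem 4.1]{TY23}.

\begin{theorem}\label{thm:cancel}
Let $\epsilon>0$.
For two agents with cancelable valuations and $m\ge5$ goods, no $\epsilon$-EF1 mechanism has a finite incentive ratio.
\end{theorem}

\begin{proof}
Let $\calM$ be $\epsilon$-EF1 and fix $t>\max\{1,1/\epsilon\}$.
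Put $\hat v(\emptyset)=0$ and $\hat v(S)=t^{v(S)}$ for $S\ne\emptyset$.
Since $v$ takes integer values,
\begin{equation}\label{eq:gap}
v(S)>v(T)\quad\Longrightarrow\quad \hat v(S)>0\ \text{ and }\ \hat v(S)\ge t\cdot\hat v(T).
\end{equation}
In particular $\hat v$ is cancelable, because $\hat v(S+g)>\hat v(T+g)$ with $g\notin S\cup T$ gives $v(S)>v(T)$.
If the induced mechanism violated (F), then \eqref{eq:unfair} and \eqref{eq:gap} would give $\hat v(A_i)<\epsilon\cdot\hat v(A_j-g)$ for every $g\in A_j$, which is impossible.
So it violates (I), and by \eqref{eq:gap} the incentive ratio of $\calM$ is at least $t$.
Now let $t\to\infty$.
\end{proof}

The valuations $\hat v$ above are multiplicative, so the bound holds for that subclass, as it does in \cite{TY23}.
Rescaling also recovers the EF1 impossibility of \cite{ABCM17} in its original model, where all values are strictly positive.
The additive valuation $\hat v(S)=v(S)+|S|/(2m)$ preserves every strict comparison made by $v$, so a truthful EF1 mechanism in that model would induce a mechanism satisfying both (F) and (I).

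\section{Subadditive Cancelable Valuations}\label{sec:subadd}

A milder rescaling preserves subadditivity and recovers \cite[Theorem 5.4]{TY23}.

\begin{theorem}\label{thm:subadd}
Let $\varphi=(1+\sqrt5)/2$.
For two agents with subadditive cancelable valuations and $m\ge5$ goods, no $(\varphi-1)$-EF1 mechanism has an incentive ratio below $\varphi$.
\end{theorem}

\begin{proof}
Let $\calM$ be $(\varphi-1)$-EF1 and fix $t\in(\varphi,2]$.
Put $\hat v(S)=f(v(S))$, where
\[
\bigl(f(0),f(1),f(2),f(3),f(4)\bigr)=(0,\ 1,\ t,\ t+1,\ 2t).
\]
The function $f$ is strictly increasing, so $\hat v$ is a cancelable valuation.
As $t\le2$, we have $f(x+y)\le f(x)+f(y)$ whenever $x+y\le4$, so $\hat v$ is subadditive.

Suppose that the induced mechanism violates (F).
Since $(\varphi-1)t>1$, \eqref{eq:unfair} gives
\[
\hat v(A_i)\le f(r)<(\varphi-1)\,f(r+1)\le(\varphi-1)\,\hat v(A_j-g)
\]
for every $g\in A_j$, which is impossible.
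So it violates (I), and under $\calM$ some agent can raise his utility from $f(x)$ to at least $f(x+1)$, where $x\le2$.
The incentive ratio is therefore at least $\min\{t,1+1/t\}$, which tends to $\varphi$ as $t$ decreases to $\varphi$.
\end{proof}

\section{Discussion and Future Directions}

Three lower bounds of \cite{TY23} and the EF1 impossibility of \cite{ABCM17} all follow from the incompatibility of (F) and (I).
We have not revisited the analysis of Round-Robin in \cite{TY23}, and we have not narrowed the gap between $1.5$ and $2$ for EF1 mechanisms with additive valuations.
Our argument forbids a gain from $2$ to $3$ in both Lemma~\ref{lem:contest} and Lemma~\ref{lem:core}, so a better constant would need new ideas in both places.

The bound in Theorem~\ref{thm:general} tends to $1$ as the fairness factor tends to $0$.
It would be interesting to know whether, with the number of goods unrestricted, a single constant larger than $1$ is a lower bound for every fixed positive fairness factor.

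\end{document}
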